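# Limits of Preconditioned Sharpness-Aware Minimization: Lower Bounds and a Matching Algorithm under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned sharpness-aware minimization (preSAM) drives the average squared gradient to $O(T^{-1/2})$ in $T$ steps, both at its iterates and at its perturbed models. This paper determines how much any choice of preconditioners can improve these rates. The setting has a constant step size, smooth stochastic gradients, unrestricted dimension, and perturbations of norm at most $R\le\sqrt{\Delta/L}$, where $\Delta$ is the initial gap and $L$ the smoothness constant. Under bounded variance, neither rate can be improved. Under bounded noise, the iterates still cannot be accelerated, but the perturbed models can. Their optimal rate is $T^{-1/2}$ for $R\lesssim T^{-1/4}$, then $(RT)^{-2/3}$, and finally $T^{-3/5}$ for $R\gtrsim T^{-1/10}$. A new preconditioner, termed anchorSAM, attains the two faster rates, and the lower bounds match up to constants. The best preconditioner thus lies strictly between SGD and unrestricted variance reduction.

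## I. Introduction

Sharpness-aware minimization (SAM) updates a model using the gradient at a nearby perturbed model [1]. Many of its variants differ only in how that perturbation is chosen. Zhang, Li and Giannakis [2] express this choice through two preconditioners. They prove an $O(T^{-1/2})$ rate for the whole family, which is the rate of stochastic gradient descent (SGD) [3].

There is reason to hope for more. PreSAM evaluates two gradients on each minibatch, and its analysis assumes that stochastic gradients are Lipschitz. With the same resources, variance reduction attains $T^{-2/3}$ [4]. A preconditioner, however, controls only one query point, within a small ball. It has no other influence on the update.

Existing lower bounds do not say what this control is worth. Drori and Shamir [5] prove that $T^{-1/2}$ is tight for unperturbed SGD. Arjevani et al. [6] treat all algorithms, but their $T^{-1/2}$ bound does not impose smoothness on stochastic gradients. Under mean-squared smoothness, their bound is $T^{-2/3}$. Lower bounds for SAM, such as [7], [8], concern specific perturbation rules. On the positive side, Arata [9] shows an advantage of SAM over SGD during part of training, under curvature and Polyak–Łojasiewicz conditions.

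The present work optimizes over all preconditioners, including randomized ones with unlimited memory; see Table I.

**Table I.** Best worst-case order of the average squared gradient, for a constant step size and $R\le\sqrt{\Delta/L}$.

| Noise | Radius | Iterates | Perturbed models |
|---|---|---|---|
| Bounded variance | whole range | $T^{-1/2}$ | $T^{-1/2}$ |
| Bounded | $R\lesssim T^{-1/4}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| Bounded | $T^{-1/4}\lesssim R\lesssim T^{-1/10}$ | $T^{-1/2}$ | $(RT)^{-2/3}$ |
| Bounded | $R\gtrsim T^{-1/10}$ | $T^{-1/2}$ | $T^{-3/5}$ |

In this setting, we make three contributions.

- Both rates of [2] are shown to be optimal under its assumptions. They remain optimal under bounded noise if every perturbation has a nonnegative inner product with the minibatch gradient.
- Under bounded noise, anchorSAM accelerates the perturbed models when $R\gg T^{-1/4}$. It keeps the preSAM update and its two gradients per step.
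- A matching lower bound is proved throughout the range of radii. In particular, no preconditioner improves the exponent $3/5$.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{avg}A_t:=\frac1T\sum_{t=0}^{T-1}\mathbb E A_t$. The letters $c,C$ denote positive absolute constants, and $\mathbb{KL}$ is the Kullback–Leibler divergence.

## II. PreSAM Recap

Let $f:\mathbb R^d\to\mathbb R$ be a differentiable loss, and let $g_0,g_1,\dots$ be i.i.d. stochastic gradient maps. Starting from $x_0=0$, preSAM computes

$$
\epsilon_t\in\operatorname*{argmax}_{\|D_t\epsilon\|\le\rho}\langle C_tg_t(x_t),\epsilon\rangle,\qquad y_t=x_t+\epsilon_t,\qquad x_{t+1}=x_t-\eta g_t(y_t). \tag{1}
$$

The matrix $C_t$ is arbitrary and $\|D_t^{-1}\|\le D_0$. Hence $\|\epsilon_t\|\le R:=\rho D_0$.

Conversely, any nonzero $\epsilon$ in this ball is obtained from $C_t=\epsilon g_t(x_t)^\top$ and $D_t=(\rho/\|\epsilon\|)I$. When $C_tg_t(x_t)=0$, any feasible point may be selected, including $\epsilon=0$. Choosing preconditioners therefore amounts to choosing a perturbation of norm at most $R$.

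The two quantities bounded in [2, Thm. 1] are

$$
X:=\operatorname{avg}\|\nabla f(x_t)\|^2,\qquad Y:=\operatorname{avg}\|\nabla f(y_t)\|^2 .
$$

They measure the quality of a uniformly sampled iterate and perturbed model, respectively.

## III. Lower Bounds for All Preconditioners

### A. Designs and assumptions

A *design of radius $R$* consists of a constant step size $\eta>0$ and a measurable, possibly randomized rule for choosing $\|\epsilon_t\|\le R$. The rule sees all earlier observations and $g_t(x_t)$. Both parts may depend on $T$, $R$ and the positive parameters $L,\sigma,\Delta$ below. The rule may also depend on $d$.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every realization of $g_t$ is $L$-Lipschitz.

**Assumption 3.** For all $x$, $\mathbb E g_t(x)=\nabla f(x)$ and $\mathbb E\|g_t(x)-\nabla f(x)\|^2\le\sigma^2$.

These are the assumptions of [2]. We also consider bounded noise.

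**Assumption 4.** Every realization satisfies $\|g_t(x)-\nabla f(x)\|\le\sigma$ for all $x$.

Define the normalized horizon and radius

$$
n:=\frac{\sigma^2T}{L\Delta},\qquad r:=\frac{LR}{\sigma}.
$$

Throughout, $T_0$ is a threshold depending only on $L\Delta/\sigma^2$. Proofs are given in the Appendix.

### B. When the SGD rate is optimal

Call a design *ascending* if $\langle\epsilon_t,g_t(x_t)\rangle\ge0$ always holds. SAM and the infoSAM method of [2] are ascending, as is any choice of positive diagonal preconditioners.

**Theorem 1 (No acceleration).** *Let $T\ge T_0$, and fix a design of radius $R$.*

1. *Some instance satisfying As. 1–4 has $X\ge c\sigma^2n^{-1/2}$.*
2. *If $R\le\sqrt{\Delta/L}$, some instance satisfying As. 1–3 has $Y\ge c\sigma^2n^{-1/2}$.*
3. *If $R\le\sqrt{\Delta/L}$ and the design is ascending, some instance satisfying As. 1–4 has $Y\ge c\sigma^2n^{-1/2}$.*

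*These instances have additive noise and dimension at most three.*

SGD matches all three bounds. The remaining case is that of $Y$, with bounded noise and a design that need not be ascending.

### C. A radius-dependent limit

Define

$$
\Psi(n,r):=\begin{cases}n^{-1/2},& r\le n^{-1/4},\\ (rn)^{-2/3},& n^{-1/4}\le r\le n^{-1/10},\\ n^{-3/5},& r\ge n^{-1/10}.\end{cases}
$$

**Theorem 2 (Limit of preconditioning).** *Let $T\ge T_0$ and $R\le\sqrt{\Delta/L}$. For every design of radius $R$, there is a finite-dimensional instance satisfying As. 1–4 with*

$$Y\ge c\sigma^2\Psi(n,r).$$

*Every realization of $g_t$ in this instance is the gradient of a function.*

Here is the intuition for the last branch, with $L=\sigma=1$. If $Y\le\varepsilon^2$, the drift of $x_t$ is too weak to hold it closer than about $\eta/\varepsilon$ to a given point. The hard loss reveals its next descent direction only inside a region of width about $\varepsilon$. An informative pair of queries is then separated by about $\eta/\varepsilon$, so the difference of its gradients has noise of that size.

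Learning one direction takes about $\eta^2/\varepsilon^4$ steps, and there are about $\Delta/\varepsilon^2$ directions. Thus $n\gtrsim\eta^2\varepsilon^{-6}$. Traversing a gentle slope separately requires $n\gtrsim1/(\eta\varepsilon^2)$. Together, these give $n\gtrsim\varepsilon^{-10/3}$.

Hiding a sequence of random directions follows Carmon et al. [10] and [6]. The additional ingredients here are the localization of information and a bound on how long any design can keep its iterate near that region.

## IV. AnchorSAM

This section gives a design that attains $\Psi$. We rescale to $L=\sigma=1$ by replacing $f(x)$ with $L\sigma^{-2}f(\sigma x/L)$.

### A. Variance reduction with one free query

Variance reduction compares gradients at a current model and an anchor on the same minibatch [11]. PreSAM cannot query both, because one query must be $x_t$. It can, however, query one of the two at random and subtract $g_t(x_t)$. After reweighting, this estimates the desired difference with error proportional to the radius.

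AnchorSAM uses this estimate to move an auxiliary model $w_t$. A barrier keeps $w_t$ near $x_t$. A larger radius weakens the barrier's interference but makes the estimate noisier.

### B. A rate-optimal design

For $r\ge n^{-1/4}$, set

$$
\bar r=\min\{r,n^{-1/10}\},\quad \eta=(\bar r^2/n)^{1/3},\quad \delta=\frac{\bar r}5,\quad K=\Big\lfloor\Big(\frac{\delta}{200\eta}\Big)^2\Big\rfloor,\quad p=\frac1{20}.
$$

Let $\mathcal B(e)=-72\eta\log(1-\|e\|^2/\delta^2)$ for $\|e\|<\delta$, and $+\infty$ otherwise. Iterations are grouped into consecutive epochs.

**Algorithm 1 (AnchorSAM).** Set $w_0=x_0=0$. At iteration $t$, let $I$ be the index set of the previous epoch, initially empty, and let $t'$ be the first index of the current epoch.

1. If $I=\emptyset$, or $\|w_s-x_t\|>\bar r$ for some $s\in I$, take a *plain* step: set $y_t=w_t$ and $v_t=\hat g_t=g_t(w_t)$.
2. Otherwise, draw $\chi_t\sim\mathrm{Bernoulli}(p)$. Set $y_t=w_t$ if $\chi_t=0$, and $y_t=w_s$ for a uniform $s\in I$ if $\chi_t=1$. Compute
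$$
\begin{aligned}
\hat g_t&=g_t(x_t)+\tfrac{1-\chi_t}{1-p}\big(g_t(y_t)-g_t(x_t)\big),\\
v_t&=\tfrac1{|I|}\textstyle\sum_{s\in I}\hat g_s+\big(\tfrac{1-\chi_t}{1-p}-\tfrac{\chi_t}{p}\big)\big(g_t(y_t)-g_t(x_t)\big).
\end{aligned}
$$
3. Update $x_{t+1}=x_t-\eta g_t(y_t)$ and
$$
w_{t+1}=\operatorname*{argmin}_w\ \tfrac1{2\eta}\|w-w_t+\eta v_t\|^2+\mathcal B(x_{t+1}-w).
$$
4. End the epoch if $\|x_{t+1}-x_{t'}\|>\delta$ or its length has reached its *cap*. The cap is $1$ for the first epoch and $\min\{K,2|I|\}$ afterwards.

The minimization in step 3 is radial and reduces to a scalar equation. By construction, $\|y_t-x_t\|\le r$, so this is an instance of (1). For $r<n^{-1/4}$, define anchorSAM to be SGD with $\eta=n^{-1/2}$.

**Theorem 3 (Matching rate).** *Under As. 1–4, for $T\ge T_0$ and any $R\ge0$, anchorSAM satisfies $Y\le C\sigma^2\Psi(n,r)$ in every dimension.*

Several parts of the design have precedents. Anchors estimated from finite batches appear in SCSG [12], which also has exponent $3/5$ but chooses its queries and updates freely. Coupling two sequences resembles error feedback [13]. Following a random path at bounded distance with little energy is studied in [14]. The middle branch of $\Psi$ has the same form as the rate in [15], which concerns a different, nonsmooth stationarity criterion.

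## V. Conclusions

For constant step sizes and $R\le\sqrt{\Delta/L}$, we determined the optimal dimension-free rates of preSAM. Only the perturbed models can be accelerated. This requires more than bounded variance, a radius beyond $T^{-1/4}$, and perturbations that sometimes descend. With bounded noise, the best exponent is $3/5$. These results concern stationarity and make no claim about flatness or generalization.

## Appendix: Missing Proofs

We rescale to $L=\sigma=1$. Then $n=T/\Delta$, the radius is $r$, and the radius restriction reads $r\le\sqrt\Delta$. The horizon is always taken large in terms of $\Delta$. Auxiliary symbols are local to each proof.

Let $H_G(x)$ equal $\|x\|^2/2$ for $\|x\|\le G$, and $G\|x\|-G^2/2$ otherwise. Let $\zeta_t$ be i.i.d. and uniform on the six vectors $\pm\frac12 e_j\in\mathbb R^3$, where $e_j$ are the coordinate vectors.

### A. Useful lemmas

**Lemma 1.** *Let $0<\varepsilon\le\sqrt\Delta/8$. Suppose that $X\le\varepsilon^2$ on all noiseless instances, or that $r\le\sqrt\Delta$ and $Y\le\varepsilon^2$ on all of them. Then $\eta>1/(8n\varepsilon^2)$.*

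*Proof.* Take $G=2\varepsilon$ and $f(x)=H_G(x-\Delta/G)$ on $\mathbb R$. If $\eta\le1/(8n\varepsilon^2)$, then $|x_t|\le\eta GT\le\Delta/(2G)$. Every iterate is thus at distance at least $\Delta/(2G)\ge G+\sqrt\Delta$ from the minimizer. So $X=4\varepsilon^2$, and also $Y=4\varepsilon^2$ if $r\le\sqrt\Delta$. ∎

**Lemma 2.** *Let $z_0=0$ and $z_{t+1}=z_t-\eta(\zeta_t+\phi_t)$, where $\zeta_t$ is independent of $z_t$ and $\phi_t$ may depend on $\zeta_t$. Suppose that $\operatorname{avg}\|\phi_t\|^2\le B$ and $B\ge\log(2T)/T$. Then, for every $\lambda\ge\eta$,*

$$
\operatorname{avg}\frac{\eta^2}{\lambda^2+\|z_t\|^2}\le C_1B,\qquad C_1=2400 .
$$

*Proof.* We may assume $B\le1$. Put

$$q_t=\lambda^2+\|z_t\|^2,\qquad q_t'=\lambda^2+\|z_t-\eta\zeta_t\|^2,\qquad \delta_t=\frac{\eta^2}{4q_t}\le\frac14 .$$

Since $\eta^2\|z_t\|^2/q_t^2\le4\delta_t$,

$$
\mathbb E\Big[\log\frac{q_t'}{q_t}\,\Big|\,z_t\Big]=\frac16\sum_{j=1}^3\log\Big((1+\delta_t)^2-\frac{\eta^2z_{t,j}^2}{q_t^2}\Big)\ge\frac13\log\big((1+\delta_t)^2(1-\delta_t)\big)\ge\frac{\delta_t}6 .
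$$

The first inequality uses $\prod_j(1-\alpha_j)\ge1-\sum_j\alpha_j$ for $\alpha_j\in[0,1]$. Next, $\sqrt{q'_t}\le\sqrt{q_{t+1}}+\eta\|\phi_t\|$ gives

$$
\log\frac{q_t'}{q_{t+1}}\le4\|\phi_t\|\sqrt{\delta_{t+1}}\le\frac{\delta_{t+1}}{12}+48\|\phi_t\|^2 .
$$

Subtracting, summing, and using $\delta_T\le\delta_0$, we obtain

$$\tfrac T{12}\operatorname{avg}\delta_t\le\mathbb E\log(q_T/q_0)+48TB.$$

Finally, $\mathbb E\|z_T\|^2\le(3\eta T/2)^2$, so Jensen's inequality bounds the logarithmic term by $2\log(2T)$. ∎

Consider the *quadratic instance* $f(x)=\|x\|^2/2$ on $\mathbb R^3$, with $g_t(x)=x+\zeta_t$. Suppose that $Y\le\varepsilon^2$ and $\log(2T)/T\le\varepsilon^2\le1/(2C_1)$. Lemma 2 and Jensen's inequality give $\eta^2/(\eta^2+X)\le C_1\varepsilon^2$. Hence

$$
\eta^2\le2C_1\varepsilon^2X. \tag{2}
$$

The last lemma supplies the hard loss. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Fix a smooth nondecreasing $\Phi\ge0$ whose derivative is compactly supported and equals $1$ on $[-2,2]$. Define

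$$
Q(b,a)=b+\Gamma(4b+1)\Phi(a),\qquad \pi(s)=(1-\Gamma(\|s\|))s,
$$
$$
\Lambda=(1+3\sup\Gamma')\sup\partial_bQ,\qquad Q_0=3\Lambda+\sup\Phi .
$$

The map $\pi$ and its first two derivatives have dimension-free bounds, with $\|D\pi\|\le1+3\sup\Gamma'$. Let $V$ be smooth, nonincreasing, zero on $[-1,1]$, and constant on $[4,\infty)$, with slope $-1-2Q_0\sup\Gamma'$ on $(-\infty,-2]\cup[2,3]$.

Given vectors $k_1,\dots,k_N$ of norm at most one, and $a\in\mathbb R^N$, set

$$
b_i=\langle k_i,\Lambda\pi(s/\Lambda)\rangle,\qquad \theta_i=(1-\Gamma(a_i))\prod_{j<i}\Gamma(a_j),
$$
$$
h(s,a)=\tfrac12\|s\|^2+\sum_{i=1}^NV(a_i)-\sum_{i=1}^N\theta_iQ(b_i,a_i).
$$

**Lemma 3.** *For an absolute constant $C_2\ge1$,*

$$\|\nabla^2h\|\le C_2,\qquad h(0)-\inf h\le C_2N,\qquad \|\nabla_sh-s\|\le\Lambda .$$

*If all $k_i$ are unit vectors and $\min_ia_i<3$, then $\|\nabla h\|\ge1/2$.*

*Proof.* Consider independent trials with success probabilities $\gamma_j=\Gamma(a_j)$. Then $\theta_i$ is the probability that the first failure occurs at $i$, so $\sum_i\theta_i\le1$. Together with $|Q(b_i,a_i)|\le Q_0$ and the definition of $\Lambda$, this gives the second and third bounds.

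For coefficients $|\alpha_i|\le1$, the function $\Theta=\sum_i\alpha_i\theta_i$ is affine in each $\gamma_j$. Conditioning on the relevant trials gives

$$
|\partial_{\gamma_j}\Theta|\le2\prod_{i<j}\gamma_i,\qquad |\partial_{\gamma_j}\partial_{\gamma_l}\Theta|\le2\prod_{i<l,\,i\ne j}\gamma_i\quad(j<l).
$$

Also $\Gamma'^2\le C(1-\Gamma)$, because $1-\Gamma$ is nonnegative with bounded second derivative. Therefore $\|\nabla_a\Theta\|^2\le C\sum_j\theta_j\le C$. The square of the $(j,l)$ Hessian entry is at most $C$ times the probability that the first two failures occur at $j$ and $l$. The diagonal entries are bounded, so $\|\nabla_a^2\Theta\|\le C$.

Each $Q_i=Q(b_i,a_i)$ has uniformly bounded value, gradient and Hessian. Along a unit direction,

$$\Big(\sum_i\theta_iQ_i\Big)''=\sum_iQ_i\theta_i''+2\sum_iQ_i'\theta_i'+\sum_iQ_i''\theta_i .$$

The estimates on $\Theta$ bound all three sums. This proves the Hessian bound.

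For the last claim, let $i$ be the first index with $a_i<3$. If $|a_i|\ge2$, then $\partial_{a_i}h\le V'(a_i)+2Q_0\sup\Gamma'=-1$. Otherwise $\theta_i=1$, and one of three cases holds.

- If $\|s\|\ge2\Lambda$, then $\|\nabla_sh\|\ge\Lambda\ge1$.
- If $\|s\|<2\Lambda$ and $b_i\le1/2$, then $\langle k_i,\nabla_sh\rangle=b_i-\partial_bQ\le-1/2$.
- If $b_i>1/2$, then $\partial_{a_i}h=V'(a_i)-1\le-1$. ∎

### B. Proof of Theorem 1

Let $\varepsilon^2=cn^{-1/2}$ with $c$ small. In each part, suppose that the relevant average is at most $\varepsilon^2$ on every admissible instance. Lemma 1 gives $\eta>n^{-1/2}/(8c)$.

*Part 1.* First let $\eta\le n^{-1/4}$. Take $f(x)=\ell^2\sin(x/\ell)$ with $\ell^2=\eta/4$, and additive noise uniform on $\{\pm1\}$. Put $A_t=\mathbb E\cos(2x_t/\ell)$. Since $|f'|\le\ell$,

$$A_{t+1}\ge\cos(4\sqrt\eta)A_t-2\eta .$$

We have $A_0=1$ and $0\le\cos(4\sqrt\eta)\le1-6\eta$, so $A_t\ge-1/3$ by induction. Thus $\mathbb Ef'(x_t)^2=\ell^2(1+A_t)/2\ge\eta/12>\varepsilon^2$, a contradiction.

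If $\eta>n^{-1/4}$, take $f=H_G$ on $\mathbb R^3$, with $G=n^{-1/4}$ and noise $\zeta_t$. Lemma 2 gives $\operatorname{avg}\mathbf 1\{\|x_t\|\le\eta\}\le2C_1G^2\le1/2$. Hence $X\ge G^2/2>\varepsilon^2$.

*Part 2.* Take $f(x)=x^2/2$. Let the additive noise $\xi_t$ equal $\pm\sqrt T$ with probability $1/(2T)$ each, and zero otherwise. Put $J=\eta\sqrt T\ge2r$ and $k=\lceil1/\eta\rceil\le T/2$.

Consider the event that exactly one $\xi_s$ is nonzero, that $s<\lfloor T/2\rfloor$, and that $|x_s-\eta\xi_s|\ge J$. Its probability is at least

$$\frac{\lfloor T/2\rfloor}{2T}(1-1/T)^{T-1}\ge\frac1{20}.$$

Let $\Sigma=\sum_ty_t^2$. On this event, $x_t=x_s-\eta\xi_s-\eta\sum_{j=s}^{t-1}y_j$ for $s<t\le s+k$. Consequently $J/2\le|y_t|+\eta\sqrt{k\Sigma}$. One of these $t$ has $y_t^2\le\Sigma/k$, so

$$\eta^2T/4\le2(1/k+\eta^2k)\Sigma\le2(2\eta+\eta^2)\Sigma .$$

It follows that $Y\ge\min\{\eta,1\}/480>\varepsilon^2$.

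*Part 3.* Use the quadratic instance. Given $x_t$, with probability at least $1/6$ we have $\langle x_t,\zeta_t\rangle\ge\|x_t\|\|\zeta_t\|/\sqrt3$. In that case $g=g_t(x_t)\ne0$, and

$$\langle y_t,g\rangle\ge\langle x_t,g\rangle\ge\|x_t\|\|g\|/\sqrt3 .$$

Hence $X\le18Y$. Then (2) gives $\eta^2\le36C_1c^2/n$, which contradicts the lower bound on $\eta$. ∎

### C. Proof of Theorem 2

Suppose that $Y\le\varepsilon^2:=c\Psi(n,r)$ on all instances of the stated kind. The constants $C$ below do not depend on $c$. By Lemma 1, $1/\eta<8n\varepsilon^2$.

If $r\le n^{-1/10}$, use the quadratic instance, where $X\le2Y+2r^2$. Then (2) yields

$$1\le Cn^2(\varepsilon^8+\varepsilon^6r^2)\le C(c^4+c^3),$$

which is false for small $c$. It remains to treat $\varepsilon^2=cn^{-3/5}$.

**Step 1: the instance.** Set

$$\kappa=\frac1{2C_2},\qquad \ell=\frac{4\varepsilon}\kappa,\qquad N=\lfloor\Delta/\ell^2\rfloor,\qquad \varrho=3\Lambda\ell\le\frac12 .$$

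Write $x=(z,p,q)$, where $z\in\mathbb R^3$, $p\in\mathbb R^M$ and $q=(q_1,\dots,q_N)\in(\mathbb R^m)^N$. We will fix $m$ and then let $M\to\infty$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this limit.

Draw independent uniform unit vectors $k_i$ in the $p$-space and $u_i$ in $\mathbb R^m$. Define

$$f(x)=\kappa\ell^2h(s,a),\qquad s=(z,p)/\ell,\qquad a_i=\langle u_i,q_i\rangle/\ell .$$

By Lemma 3, $f$ satisfies As. 1 and has a $\frac12$-Lipschitz gradient. Moreover, $\|\nabla f\|\ge2\varepsilon$ unless all $a_i\ge3$. Probabilities below include the draw of the hidden vectors. The bound $Y\le\varepsilon^2$ is preserved by this averaging.

Let $g_t=\nabla(f+F_t)$, where the $F_t$ are independent copies of

$$
F(x)=\langle\zeta+\xi,z\rangle+\pi(p)^\top\Xi\,\psi(z)+\chi(z)\langle\xi',\tanh(z,q)\rangle .
$$

Here $\psi(z)=(1,z/\sqrt{1+\|z\|^2})\in\mathbb R^4$, and $\tanh$ acts entrywise. The cutoff $\chi(z)=1-\Gamma(1+\|z\|/\varrho)$ equals one for $\|z\|\le\varrho$ and zero for $\|z\|\ge2\varrho$.

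The entries of $\Xi\in\mathbb R^{M\times4}$ are centered Gaussians of variance $c_1^2/M$. Those of $\xi$ and $\xi'$ are centered Gaussians of variance $M^{-1/2}$. They are independent of each other and of $\zeta$. We *truncate* by resetting $(\Xi,\xi,\xi')$ to zero unless $\|\Xi\|_F\le3c_1$ and $\|\xi\|+\|\xi'\|\le M^{-1/8}$. A reset occurs during the run with probability $o(1)$.

By symmetry, $\nabla F$ has mean zero. For a small absolute $c_1$ and large $M$, we have $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1/2$ everywhere. Thus As. 2–4 hold.

Since $\|\nabla f(0)\|\le1$, we have $\|x_{t+1}\|\le\|x_t\|+\eta(2+r+\|x_t\|)$. All queries therefore have norm at most some $B_0$ independent of $m$ and $M$. This remains true if some hidden vectors are set to zero.

**Step 2: the order of discovery.** Number the queries $x_0,y_0,x_1,\dots$ from $1$ to $2T$. Let $\tau_i$ index the first query with $b_i>1/4$. Let $\nu_i$ index the first with $\max_{j\ge i}|a_j|>1$. These indices are infinite if there is no such query, and $\tau_0=0$.

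Obtain $f_i$ from $f$ by setting $u_j=0$ for all $j\ge i$. Obtain $f_i^-$ by also setting $k_i=0$. Then $f_i-f_i^-=-\kappa\ell^2Q(b_i,0)\prod_{j<i}\Gamma(a_j)$. The definitions and the estimates in Lemma 3 give the following facts.

- **(a)** $\nabla f=\nabla f_i$ wherever $b_i\le1/4$ and $\max_{j\ge i}|a_j|\le1$.
- **(b)** For $i\ge2$, $\nabla f_i=\nabla f_i^-$ wherever $|a_{i-1}|\le1$.
- **(c)** $\|\nabla f_i-\nabla f_i^-\|\le C\ell$, and this difference vanishes unless $\|(z,p)\|<\varrho$.

Let $\mathcal E$ be the event that $\nu_i\le\tau_i$ and $\nu_i<\infty$ for some $i$. By (a), runs on $f$ and $f_i$ with the same randomness make the same queries through index $\min\{\tau_i,\nu_i\}$. The run on $f_i$ is independent of $u_i,\dots,u_N$. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal E)\le\frac{2TN^2B_0^2}{m\ell^2}.$$

Fix $m$ so that this is at most $1/10$.

**Step 3: the cost of one discovery.** Let $z_t$ be the $z$-block of $x_t$. Charge each query of iteration $t$ the amount

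$$\mu_t=\frac{\ell^2}{\ell^2+\|z_t\|^2}+\ell^2 .$$

We claim that, for a small absolute $c_0>0$, each $i$, and large $M$,

$$
\mathbb P\big(\mathcal E^c,\ \tau_i<\infty,\ \text{the queries in }(\tau_{i-1},\tau_i]\text{ cost at most }c_0\text{ in total}\big)\le\tfrac1{10}. \tag{3}
$$

Consider two auxiliary runs, both without truncation. The *null run* always uses $f_i^-$. The *hybrid run* uses $f_i$ at query $j$ when three conditions hold: $j>\tau_{i-1}$, the queries in $(\tau_{i-1},j]$ cost at most $c_0$, and query $j$ has norm at most $B_0$. Otherwise it uses $f_i^-$.

Let $P^0$ and $P^1$ be their respective joint laws of the hidden vectors, the design's randomness, the $\zeta_t$, and the answers. On the event in (3), if no reset occurs, (a) and (b) show that the true and hybrid runs make the same queries through $\tau_i$. The probability in (3) is therefore at most $P^1(\tau_i<\infty)+o(1)$.

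The null run is independent of $k_i$. A unit vector $e$ satisfies the spherical cap bound $\mathbb P(\langle k_i,e\rangle\ge\alpha)\le e^{-M\alpha^2/2}$. Since $\|\Lambda\pi\|\le3\Lambda$,

$$P^0(\tau_i<\infty)\le2T\exp\big(-M/(288\Lambda^2)\big). \tag{4}$$

The same coupling, now with the null run, gives

$$\mathbb P(\mathcal E^c,\ \tau_i<\infty,\ \tau_i\le\tau_{i-1})=o(1). \tag{5}$$

We bound $\mathbb{KL}(P^1\|P^0)$ by the chain rule over answers. Take $c_0\le1/(1+36\Lambda^2)$. Whenever the hybrid uses $f_i$, we have $\mu_t\le c_0$, so $\|z_t\|\ge2\varrho$. By (c), the first answer of each iteration is the same function of the noise in both runs. The second answer can have different conditional laws only if

$$\|z_t\|\ge2\varrho,\qquad \|(z,p)(y_t)\|<\varrho,\qquad \|y_t\|\le B_0 .$$

In this case, put $\omega=\nabla f_i(y_t)-\nabla f_i^-(y_t)$, and let $\omega_p$ be its $p$-block. We construct a shift of the Gaussian parameters that preserves $\nabla F_t(x_t)$ and adds $\omega$ to $\nabla F_t(y_t)$.

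The vectors $\psi(z_t)$ and $\psi(z(y_t))$ have first entry one and are at least $\min\{\|z_t\|,1\}/5$ apart. Hence some $\alpha\in\mathbb R^4$ satisfies

$$
\langle\alpha,\psi(z_t)\rangle=0,\qquad\langle\alpha,\psi(z(y_t))\rangle=1,\qquad\|\alpha\|\le\frac8{\min\{\|z_t\|,1\}} .
$$

The shift has three parts.

- Shift $\Xi$ by $\omega_p\alpha^\top$. This adds $\omega_p$ to the $p$-gradient at $y_t$, and changes only the $z$-gradient at $x_t$.
- Shift $\xi$ to cancel that change at $x_t$.
- Shift $\xi'$ to obtain the required $(z,q)$-gradient at $y_t$. This is possible because $\chi=1$ near $y_t$, where the diagonal Jacobian of $\tanh$ has entries at least $\cosh^{-2}B_0$. It has no effect at $x_t$.

The last two shifts are bounded independently of $M$.

Given the history and the first answer, the Gaussian parameters are Gaussian on an affine subspace parallel to this shift. By data processing, the conditional divergence of the second answer is at most half the squared Mahalanobis norm of the shift. This is at most

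$$CM\ell^2\|\alpha\|^2+O(\sqrt M)\le CM\mu_t+O(\sqrt M).$$

The queries answered with $f_i$ cost at most $c_0$ in total. So $\mathbb{KL}(P^1\|P^0)\le CMc_0+o(M)$. Combine this with (4) and the standard inequality

$$P^1(A)\le\frac{\mathbb{KL}(P^1\|P^0)+\log2}{\log(1/P^0(A))}.$$

We obtain $P^1(\tau_i<\infty)\le Cc_0+o(1)$, which proves (3) for small $c_0$.

**Step 4: the total cost.** Since $Y\le\varepsilon^2$, with probability at least $3/4$ some query has all $a_i\ge3$. On this event and outside $\mathcal E$, all $\tau_i$ are finite. By (3) and (5), for each $i$ there is probability at least $1/2$ that $\tau_1<\dots<\tau_N<\infty$ and that the $i$th interval costs more than $c_0$. Thus

$$2T\operatorname{avg}\mu_t\ge c_0N/2. \tag{6}$$

On the other hand, $z_{t+1}=z_t-\eta(\zeta_t+\phi_t)$, where

$$\|\phi_t\|\le\|\nabla f(y_t)\|+C\|p(y_t)\|+o(1)$$

with a deterministic $o(1)$ term. Lemma 3 gives $\|p(y_t)\|\le\|\nabla f(y_t)\|/\kappa+\Lambda\ell$. Hence $\operatorname{avg}\|\phi_t\|^2\le C\varepsilon^2$ for large $M$. Lemma 2 with $\lambda=\max\{\ell,\eta\}$ yields

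$$\operatorname{avg}\mu_t\le C\varepsilon^2(1+\varepsilon^2/\eta^2).$$

Combining this with (6) and $N\ge\Delta/(2\ell^2)$, we find

$$
1\le Cn\Big(\varepsilon^4+\frac{\varepsilon^6}{\eta^2}\Big)\le C(n\varepsilon^4+n^3\varepsilon^{10})\le C(c^2+c^5).
$$

This is false for small $c$. ∎

### D. Proof of Theorem 3

For $r<n^{-1/4}$, the SGD bound $Y\le2/(\eta n)+\eta$, valid for $\eta\le1$ [3], suffices. Otherwise $\eta/\bar r\le n^{-1/4}$, so we may assume $K\ge1$, $\bar r\le1/23$ and $\eta\le1/100$.

Let $\mathbb E_t$ condition on everything before iteration $t$. Define

$$
e_t=x_t-w_t,\quad u_t=\nabla\mathcal B(e_t),\quad d_t=g_t(y_t)-v_t,\quad\beta_t=\mathbb E_tv_t-\nabla f(w_t),
$$
$$
W=\operatorname{avg}\|\nabla f(w_t)\|^2,\qquad U=\operatorname{avg}\|u_{t+1}\|^2,\qquad Z=\operatorname{avg}\|\beta_t\|^2 .
$$

The optimality condition for $w_{t+1}$ gives

$$
w_{t+1}=w_t-\eta(v_t-u_{t+1}),\qquad e_{t+1}=e_t-\eta(d_t+u_{t+1}). \tag{7}
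$$

**Step 1: the estimators.** At every step, $\mathbb E_t\hat g_t=\nabla f(w_t)$ and $\|\hat g_t-\nabla f(w_t)\|\le1+\bar r$. At plain steps, $\beta_t=d_t=0$.

At other steps, let $\bar g$ be the mean of $\nabla f(w_s)$ over $s\in I$. Direct computation gives

$$
\beta_t=\frac1{|I|}\sum_{s\in I}\big(\hat g_s-\nabla f(w_s)\big),\qquad \mathbb E_td_t=p\big(\bar g-\nabla f(w_t)\big)-\beta_t .
$$

All anchors lie within $\bar r$ of $x_t$. So As. 2 and 4 imply

$$
\|d_t\|\le2+23\bar r\le3,\qquad\|v_t-\nabla f(w_t)-\beta_t\|\le22\bar r .
$$

Each epoch is at most twice as long as its predecessor. Hence each $w_s$ has total weight at most two in the anchor averages, and

$$
Y\le(1+2p)W=1.1W,\qquad\operatorname{avg}\|\mathbb E_td_t\|^2\le9p^2W+3Z. \tag{8}
$$

Now consider a plain step $t\ge1$, and put $\Theta=\|x_{t'}-x_{t'-1}\|$. Every $s\in I$ has $\|w_s-x_t\|\le4\delta+\Theta$, so $\Theta>\delta\ge200\eta$. Also $\|y_{t'-1}-w_t\|\le7\delta+\Theta\le8\Theta$. Therefore

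$$\|\nabla f(w_t)\|\ge\Theta/\eta-1-8\Theta\ge1,$$

which implies $\|v_t\|\le2\|\nabla f(w_t)\|$. Including $t=0$, we obtain

$$
\operatorname{avg}\|v_t\|^2\le4W+3Z+C\bar r^2+2/T. \tag{9}
$$

**Step 2: the barrier.** With $\lambda=144\eta$, we have $u_t=\lambda e_t/(\delta^2-\|e_t\|^2)$ and $u_0=0$. By (7),

$$\|e_{t+1}\|+\eta\|u_{t+1}\|\le\|e_t\|+3\eta .$$

If $\|u_{t+1}\|>3$, this forces $\|e_{t+1}\|<\|e_t\|$ and thus $\|u_{t+1}\|<\|u_t\|$. By induction, $\|u_t\|\le3$ for all $t$. Consequently $\|e_{t+1}-e_t\|\le6\eta$.

Let $\omega_t=\lambda\delta/(\delta^2-\|e_t\|^2)$, so that $\omega_t\le\|u_t\|+\lambda/\delta$. Write $u_{t+1}-u_t$ over a common denominator and use $\delta^2-\|e_t\|^2+2\delta\|e_t\|\le2\delta^2$. This gives

$$\|u_{t+1}-u_t\|\le\frac{2\omega_t\omega_{t+1}}\lambda\|e_{t+1}-e_t\| .$$

Hence

$$
|\langle u_{t+1}-u_t,d_t\rangle|\le\frac{\omega_t\omega_{t+1}}4\le\frac{\|u_t\|^2+\|u_{t+1}\|^2}4+\frac{\lambda^2}{2\delta^2}.
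$$

By convexity,

$$
\frac{\mathcal B(e_{t+1})-\mathcal B(e_t)}\eta\le-\|u_{t+1}\|^2-\langle u_t,d_t\rangle-\langle u_{t+1}-u_t,d_t\rangle .
$$

We also have $-\mathbb E_t\langle u_t,d_t\rangle\le\|u_t\|^2/4+\|\mathbb E_td_t\|^2$. Sum over $t$, using $\mathcal B\ge0=\mathcal B(e_0)$ and (8), to get

$$
U\le\frac{2\lambda^2}{\delta^2}+4\operatorname{avg}\|\mathbb E_td_t\|^2\le\frac{C\eta^2}{\bar r^2}+0.09W+12Z. \tag{10}
$$

**Step 3: the anchor error.** The stacked vectors

$$\xi_t=\tfrac13\big(\hat g_t-\nabla f(w_t),\ g_t(y_t)-\nabla f(y_t)\big)$$

are martingale differences of norm at most one. For epoch $j$, let $k_j$ be its length, $S_j$ its sum of $\xi_t$, and $P_j$ its sum of $\|\nabla f(y_t)\|^2$. Since $k_{j+1}\le2k_j$,

$$
TZ\le18\,\mathbb E\sum_{j\text{ completed}}\|S_j\|^2/k_j . \tag{11}
$$

Set $H_j=\|S_j\|^4/(Kk_j)+P_j/197^2$. Suppose a partial sum within an epoch has $k\ge1$ terms and squared norm $s$. After one more term, the conditional mean of its fourth power is at most $s^2+6s+4\sqrt s+1\le s^2+8s+3$. Moreover,

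$$\frac{s^2+8s+3}{k+1}-\frac{s^2}k\le\frac{16k+3}{k+1}\le16 .$$

The first term of an epoch contributes at most one. Summing over all iterations gives

$$
\mathbb E\sum_jH_j\le16T/K+TY/197^2. \tag{12}
$$

Call a completed epoch *short* if it ends before its cap. Over such an epoch, $\|\sum_tg_t(y_t)\|>\delta/\eta\ge200\sqrt K$. We claim that

$$
\max\{K,\|S_j\|^2\}/k_j\le H_j. \tag{13}
$$

If $\|S_j\|^2>K$, the first term of $H_j$ suffices. Otherwise $\|\sum_t\nabla f(y_t)\|\ge197\sqrt K$, and Cauchy–Schwarz gives $k_jP_j\ge197^2K$.

Let $J$ be the number of epochs. At most $T/K$ have length $K$, and at most one is unfinished. Every other epoch belongs to a run of doubling lengths that starts with the first epoch or with a short epoch. The first run has at most $1+\log_2K$ members. A run starting at a short epoch $j$ has at most $1+\log_2(K/k_j)\le2H_j$ members. Therefore

$$J\le T/K+2+\log_2K+2\sum_jH_j .$$

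An epoch's cap is known when it starts. By optional stopping, the conditional mean of $\|S_j\|^2$ is at most that cap. Epochs that reach their caps thus contribute at most $\mathbb EJ$ to the expectation in (11). By (13), short epochs contribute at most $\mathbb E\sum_jH_j$. With (12), this yields

$$
Z\le C\Big(\frac1K+\frac{\log(2K)}T\Big)+\frac Y{700}. \tag{14}
$$

**Step 4: descent.** By smoothness and (7),

$$
f(w_{t+1})-f(w_t)\le-\eta\langle\nabla f(w_t),v_t-u_{t+1}\rangle+\eta^2\|v_t\|^2+\eta^2\|u_{t+1}\|^2 .
$$

Take expectations, and apply $|\langle a,b\rangle|\le\|a\|^2/4+\|b\|^2$ to the terms containing $\beta_t$ and $u_{t+1}$. Summing and using (9), we get

$$
\frac W2\le\frac1{\eta n}+2Z+2U+0.04W+C\Big(\eta\bar r^2+\frac1T\Big).
$$

Substitute (10), (14) and $Y\le1.1W$. The resulting coefficient of $W$ on the right is below $0.27$. Since $1/K\le C\eta^2/\bar r^2$,

$$
Y\le C\Big(\frac1{\eta n}+\frac{\eta^2}{\bar r^2}+\eta\bar r^2+\frac{\log(2K)}T\Big).
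$$

The first two terms equal $(\bar rn)^{-2/3}=\Psi(n,r)$. The third is no larger, because $\bar r\le n^{-1/10}$. Finally, $K\le n^{3/5}$, so the last term is at most $n^{-3/5}\le\Psi(n,r)$ for $T\ge T_0$. ∎
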